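# Characterizing the possible spectra of saddle point matrices, up to an absolute factor, from the spectra of their blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of MINRES on a saddle point system depends on the whole spectrum of the matrix, whereas the bounds of Rusten and Winther and their refinements locate its extreme eigenvalues. We ask which complete spectra are compatible with given eigenvalues of the (1,1) block and given singular values of the constraint block. We answer this question up to a constant factor, for a symmetric positive definite (1,1) block, a constraint block of full column rank, and a zero (2,2) block. The answer is expressed through hives, the arrays used by Knutson and Tao for Horn's problem. An explicit rule reads from a hive a spectrum for each block and one for the saddle point matrix. We prove that every saddle point matrix matches some hive, and every hive matches some saddle point matrix, within a factor 200 on each eigenvalue and singular value. This factor is independent of the dimensions, the scaling, and the conditioning of the blocks.

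**Key words.** saddle point matrices, principal angles, inverse eigenvalue problem, Horn's problem, hives

## 1. Introduction

We study the saddle point, or Karush–Kuhn–Tucker (KKT), matrix

$$K=\begin{bmatrix}A&B\\ B^T&0\end{bmatrix},\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{n\times m}$ has rank $m$, with $1\le m\le n$. Linear systems of this form occur in constrained optimization and in mixed discretizations of partial differential equations [3].

Let $\mu$ be the list of eigenvalues of $A$ and $\sigma$ the list of singular values of $B$. The matrix $K$ has $n$ positive eigenvalues $x_i$ and $m$ negative eigenvalues $-y_j$. All lists are positive and in nonincreasing order. We call $p=(\mu,\sigma,x,y)$ the *data* of $K$, and we call $p$ *attainable* if it comes from some matrix (1.1).

Rusten and Winther [18] bounded the four extreme eigenvalues. Up to factors at most $(1+\sqrt5)/2$, their bounds are

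$$x_n\ge\mu_n,\quad x_1\lesssim\max(\mu_1,\sigma_1),\quad y_m\gtrsim\min(\sigma_m,\sigma_m^2/\mu_1),\quad y_1\lesssim\min(\sigma_1,\sigma_1^2/\mu_n).\tag{1.2}$$

Ruiz, Sartenaer, and Tannier [17] showed that the relative position of the blocks decides whether the first bound is realistic. In their example $A=\operatorname{diag}(1,\mu_2)$ and $B=(\sin\theta,\cos\theta)^T$, the smallest positive eigenvalue is of order $\max(\mu_2,\cos^2\theta)$. For $B^TB=I$ and $\mu_1=1$ they bounded $x_n$ from below in terms of principal angles, and they proposed the study of unscaled blocks and general constraints. Related bounds for singular or indefinite $A$ are given in [4, 6, 11].

The experiments in [17] also show several small eigenvalues of $K$ producing several plateaus in the convergence of MINRES. This raises a question about all the eigenvalues together:

*As the interaction between the blocks varies, with $\mu$ and $\sigma$ fixed, which spectra $(x,y)$ occur?*

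This is a saddle point version of Horn's problem on sums of Hermitian matrices, solved by Klyachko [9] and Knutson and Tao [10]. Exact results are known that relate a Hermitian matrix to an off-diagonal block when the diagonal blocks are unrestricted [5, 14]. Eigenvalues of matrix polynomials can also be localized by tropical roots, using norms and condition numbers of the coefficients [15]. We know of no earlier description of the attainable data of (1.1), even up to a constant factor.

We give such a description. Theorem 4.1 states that the attainable data and the data of hives lie within a factor 200 of each other, entry by entry, for all $n$ and $m$. In logarithmic coordinates, the data of hives form a finite union of polyhedral cones.

The closest earlier work is that of Speyer [19], who showed that the coefficients of the determinant of a positive definite pencil in three variables approximately form a hive. His comparison loses a constant at each cell of the hive, and these losses accumulate with $n$. We use it only as a limiting statement. Our main contribution is to remove the dependence on the dimension, by means of an intermediate model that is exactly invariant under taking powers of the data.

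Section 2 defines hives and gives two examples. Section 3 contains the analysis, whose steps are assembled in subsection 3.5. Section 4 states the main result and some consequences.

## 2. Interaction between the blocks and hives

We write $C=BB^T$ throughout. For a list $v$, let $N_v(t)=\#\{i:v_i>t\}$. Two lists, or two sets of data, are *within a factor* $\Gamma$ if all ratios of corresponding entries lie in $[1/\Gamma,\Gamma]$. Powers of data are taken entrywise.

### 2.1. From principal angles to hives

Let $\mathbb T=\{(d,k)\in\mathbb Z^2:0\le k\le\min(d,m),\ d\le n\}$, and expand

$$\det(sI+aA+bC)=\sum_{(d,k)\in\mathbb T}f(d,k)\,s^{n-d}a^{d-k}b^k.\tag{2.1}$$

The Cauchy–Binet formula gives

$$f(d,k)=\sum_{|\mathcal I|=d-k,\ |\mathcal J|=k}v(\mathcal I,\mathcal J)\prod_{i\in\mathcal I}\mu_i\prod_{j\in\mathcal J}\sigma_j^2.\tag{2.2}$$

Here $v(\mathcal I,\mathcal J)$ is the product of the squared sines of the principal angles between two subspaces. The first is spanned by the eigenvectors of $A$ indexed by $\mathcal I$, and the second by the left singular vectors of $B$ indexed by $\mathcal J$. Thus $f$ records the interaction between the blocks. A hive is an idealized array of this kind. We use a multiplicative form of the definition in [10].

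**Definition 2.1.** A *hive* is a positive function $H$ on $\mathbb T$ with $H(0,0)=1$ such that

$$H(d,k)\,H(d+2,k+1)\le H(d+1,k)\,H(d+1,k+1),\tag{2.3a}$$

$$H(d+1,k)\,H(d,k+1)\le H(d,k)\,H(d+1,k+1),\tag{2.3b}$$

$$H(d,k)\,H(d+1,k+2)\le H(d,k+1)\,H(d+1,k+1),\tag{2.3c}$$

whenever the four points involved lie in $\mathbb T$. Its *data* $(\mu,\sigma,x,y)$ are defined by

$$\mu_d=\frac{H(d,0)}{H(d-1,0)},\qquad\sigma_k^2=\frac{H(k,k)}{H(k-1,k-1)},$$

and, for all but finitely many $t>0$,

$$\big(N_x(t),N_y(t)\big)=\operatorname*{argmax}_{(d,k)\in\mathbb T}H(d,k)\,t^{-(d+k)}.\tag{2.4}$$

Let us check that these data are well defined. Multiplying an instance of (2.3a) by one of (2.3b), or by one of (2.3c), gives

$$H(d-1,k)H(d+1,k)\le H(d,k)^2,\qquad H(d-1,k-1)H(d+1,k+1)\le H(d,k)^2.\tag{2.5}$$

Hence $\mu$ and $\sigma$ are nonincreasing.

Multiplying (2.3b) over a rectangle gives $H(q)H(q')\le H(q\vee q')H(q\wedge q')$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Let $q$ be a maximizer in (2.4) at $t$, and $q'$ a maximizer at $t'>t$. Unless $q'\le q$, replacing them by $q\vee q'$ and $q\wedge q'$ would strictly increase the product of the two objective values. The maximizer therefore decreases componentwise from $(n,m)$ to $(0,0)$ as $t$ grows. It is unique except at no more than $n+m$ values of $t$.

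### 2.2. Illustration on two small examples

For $n=2$ and $m=1$, the only free entry is $H(2,1)=\sigma_1^2w$, and (2.3) reduces to $\mu_2\le w\le\mu_1$. If $\mu_1=\sigma_1=1$, then (2.4) gives $x=(1,w)$ and $y=(1)$. In the example from [17] recalled above, $f(2,1)=\cos^2\theta+\mu_2\sin^2\theta$. The free entry thus represents the effect of the angle.

Next take $n=m=2$, $\mu=(1,\delta^2)$, and $\sigma=(1,\delta)$, with $0<\delta<1$. The free entry $w=H(2,1)$ ranges over $[\delta^2,1]$, and

$$x=\big(1,\max(w,\delta)\big),\qquad y=\big(1,\min(\delta^2/w,\delta)\big).$$

By (2.2), $f(2,1)$ is of order $\max(\cos^2\theta,\delta^2)$, where $\theta$ is the angle between the dominant left singular vector of $B$ and the eigenvector of $A$ for $\delta^2$. With these nonorthonormal constraints, a large cosine moves the small positive eigenvalue away from zero and pulls a negative one toward it.

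## 3. A description of the attainable data

For a symmetric matrix $M$, let $n_+(M)$ be the number of its positive eigenvalues. Let $\mathcal E_M(t)$ be its invariant subspace for the eigenvalues greater than $t$. Norms are 2-norms.

A pair $(X,Y)$ of symmetric matrices of order $n$ is *nested* if $X\succ0$, $Y\succeq0$, and

$$\mathcal E_Y(t)\subseteq\mathcal E_X(t)\quad\text{for all }t>0.$$

This is the spectral order of Olson [16]. We call $(\mu,\sigma,x,y)$ *model data* if the following two conditions hold.

- **(M1)** $N_x(t)-N_y(t)\le N_\mu(t)\le N_x(t)$ for all $t>0$.
- **(M2)** There is a nested pair $(X,Y)$ such that the nonzero eigenvalues of $X$, $Y$, and $XY$ are $x$, $y$, and $\sigma^2$, respectively.

With $y_j=0$ for $j>m$, condition (M1) is equivalent to

$$\mu_i\le x_i,\qquad x_{i+j-1}\le\max(\mu_i,y_j).\tag{3.1}$$

Nesting passes to limits, because spectral projectors are continuous at every $t$ that is not an eigenvalue of the limit. The set of model data is therefore closed among positive data.

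### 3.1. General spectral relations

**Lemma 3.1.** *For the matrix (1.1) and $t>0$,*

$$N_x(t)=n_+(tA+C-t^2I),\qquad N_y(t)=n_+(C-tA-t^2I).\tag{3.2}$$

*If $\mu$ and $\sigma$ are changed within a factor $\Gamma$, with the eigenvectors and singular vectors fixed, then $x$ and $y$ change within a factor $\Gamma^3$.*

*Proof.* Taking Schur complements of the (2,2) blocks of $K\mp tI$ gives (3.2). The modified blocks satisfy $A/\Gamma\preceq A'\preceq\Gamma A$ and $C'\preceq\Gamma^2C$. Hence

$$\Gamma tA'+C'-\Gamma^2t^2I\preceq\Gamma^2(tA+C-t^2I),$$

$$C'-\Gamma^3tA'-\Gamma^6t^2I\preceq\Gamma^2(C-tA-t^2I).$$

Thus $x'\le\Gamma x$ and $y'\le\Gamma^3y$. The reverse bounds follow by symmetry. ∎

The next lemma expresses the blocks in an eigenbasis of $K$ (see Appendix A for the proof).

**Lemma 3.2.** *Let $(\mu,\sigma,x,y)$ be attainable. There are symmetric matrices $X\succ0$ and $Y\succeq0$ of order $n$, with nonzero eigenvalues $x$ and $y$, such that:*

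1. *$Y^2\preceq X^2$ and $Y\preceq X$;*
2. *the nonzero singular values of $X^{1/2}Y^{1/2}$ are within a factor $\sqrt2$ of $\sigma$;*
3. *the eigenvalues $\hat\mu$ of $\hat A=X^{-1/2}(X^2-Y^2)X^{-1/2}$ satisfy $\mu_i\le\hat\mu_i\le\min(2\mu_i,x_i)$.*

### 3.2. From saddle point matrices to nested pairs

Both model conditions must be obtained exactly, and for the same perturbed data. To see why, take $n=m=\ell+1$ and

$$x=(2^\ell,\dots,2,1),\quad y=(2^{\ell-1},\dots,1,2^{-\ell}),\quad\sigma=(2^{\ell-1},\dots,1,1),\quad\mu=(1,\dots,1).$$

Condition (M2) holds with diagonal matrices, and (3.1) holds up to a factor 2. Yet the bound on $y_m$ in (1.2) fails by a factor of order $2^\ell$. In the next proof we avoid this difficulty by letting principal angles decide which eigenvalues are rounded up and which are rounded down.

**Theorem 3.3.** *Any attainable data are within a factor 200 of model data.*

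*Proof.* Take $X$, $Y$, and $\hat A$ from Lemma 3.2. For $k\in\mathbb Z$, put $\tau_k=100^k$ and $t_k=\tau_k/10$. Let $P_k$ be the spectral projector of $X$ for $(\tau_{k-1},\tau_k]$, and $Q_k$ that of $Y$ for $(t_k,t_{k+1}]$. Write $P_{>k}=\sum_{l>k}P_l$ and $Q_{\ge k}=\sum_{l\ge k}Q_l$.

*Step 1: rounding.* Split $P_k=P_k^++P_k^-$, where $P_k^+$ projects onto the eigenvectors of $P_kQ_{\ge k}P_k$ with eigenvalue greater than $1/25$. These are the principal vectors whose cosine with $\operatorname{Im}Q_{\ge k}$ exceeds $1/5$. Define

$$\tilde X=\sum_k(\tau_kP_k^++\tau_{k-1}P_k^-).$$

Then $X/100\preceq\tilde X\preceq100X$. The spectral projector of $\tilde X$ for $[\tau_k,\infty)$ is $\Pi_k=P_{>k}+P_k^+$.

Let $\tilde x$ be the eigenvalues of $\tilde X$. Set $\tilde y_i=\tau_k$ when $y_i\in(t_k,t_{k+1}]$, and set $\tilde\mu_i=\min(10\hat\mu_i,\tilde x_i)$. These three lists are within a factor 100 of $x$, $y$, and $\mu$.

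*Step 2: condition (M1).* Fix $k$, and abbreviate $P=P_{>k}$ and $Q=Q_{\ge k}$. For $t\in[\tau_{k-1},\tau_k)$,

$$N_{\tilde x}(t)-N_{\tilde y}(t)=\operatorname{rank}P+\operatorname{rank}P_k^+-\operatorname{rank}Q=:\nu.$$

The matrix $QP_kQ$ has $\operatorname{rank}P_k^+$ eigenvalues greater than $1/25$. Since $QPQ\preceq Q-QP_kQ$, at most $\operatorname{rank}Q-\operatorname{rank}P_k^+$ eigenvalues of $QPQ$ are at least $24/25$. The same holds for $PQP$. Consequently $P(I-Q)P$, and hence $(I-Q)P(I-Q)$, has at least $\nu$ eigenvalues greater than $1/25$.

If $\nu>0$, we obtain a $\nu$-dimensional subspace of $\operatorname{Ker}Q$ whose unit vectors satisfy $\|Pv\|>1/5$. They satisfy $\|Xv\|\ge2t_k$ and $\|Yv\|\le t_k$. The Rayleigh quotient of $\hat A$ at $X^{1/2}v$ is therefore

$$\frac{\|Xv\|^2-\|Yv\|^2}{v^TXv}\ge\frac{\|Xv\|^2-t_k^2}{\|Xv\|}>t_k.$$

Thus $\nu\le N_{\hat\mu}(t_k)\le N_{10\hat\mu}(t)$. As $N_{\tilde\mu}=\min(N_{10\hat\mu},N_{\tilde x})$, condition (M1) follows.

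*Step 3: nesting.* Consider

$$L=\sum_k(I-\Pi_k)Q_k=\sum_kP_k^-Q_k+\sum_{j\ge1}\sum_kP_{k-j}Q_k.$$

By construction $\|P_k^-Q_k\|\le1/5$. Since $\|YX^{-1}\|\le1$, we also have $\|P_{k-j}Q_k\|\le\tau_{k-j}/t_k=10^{1-2j}$.

Within each sum over $k$, the terms have mutually orthogonal ranges and mutually orthogonal row spaces. This remains true after multiplication by $X^{1/2}$ on the left and by $(Y^\dagger)^{1/2}$ on the right, where $Y^\dagger$ is the pseudoinverse. Hence

$$\|L\|\le\frac15+\frac{10}{99}<\frac13,\qquad\|X^{1/2}L(Y^\dagger)^{1/2}\|\le\frac{\sqrt{10}}5+\sum_{j\ge1}10^{3(1-2j)/2}<\frac23.$$

Because $L$ vanishes on $\operatorname{Ker}Y$ and $\|Y^{1/2}X^{-1/2}\|\le1$, we get $\|X^{1/2}LX^{-1/2}\|<2/3$.

Write $Y=UY_0U^T$, with $Y_0=\operatorname{diag}(y)$ and $U^TU=I_m$. Take the thin QR factorization $(I-L)U=\tilde UR$, and put $\tilde Y=\tilde U\operatorname{diag}(\tilde y)\tilde U^T$. Since $(I-L)Q_k=\Pi_kQ_k$, the first $N_y(t_k)$ columns of $\tilde U$ lie in $\operatorname{Im}\Pi_k$. The pair $(\tilde X,\tilde Y)$ is thus nested.

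*Step 4: singular values.* We have

$$X^{1/2}\tilde UY_0^{1/2}=\big[I-X^{1/2}LX^{-1/2}\big]\big[X^{1/2}UY_0^{1/2}\big]\big[Y_0^{-1/2}R^{-1}Y_0^{1/2}\big].$$

The first factor has singular values in $[1/3,5/3]$, and $R$ has singular values in $[2/3,4/3]$.

As $R^{\pm1}$ is upper triangular, $Y_0^{-1/2}R^{\pm1}Y_0^{1/2}$ is the entrywise product of $R^{\pm1}$ with the matrix $\big(\min(y_i,y_j)/\sqrt{y_iy_j}\big)_{ij}$. That matrix is positive semidefinite with unit diagonal, so the product does not increase the norm. The third factor therefore has singular values in $[3/4,3/2]$.

The two outer factors change the singular values within a factor 4. Replacing $X$ by $\tilde X$ and $y$ by $\tilde y$ costs a further $10\sqrt{10}$. With Lemma 3.2, the nonzero singular values $\tilde\sigma$ of $\tilde X^{1/2}\tilde Y^{1/2}$ are within a factor $40\sqrt{20}<200$ of $\sigma$. ∎

### 3.3. From nested pairs to saddle point matrices

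**Theorem 3.4.** *Any model data are within a factor 100 of attainable data.*

*Proof.* Keep $\tau_k$ and $t_k$ as above. Replace by $\tau_k$ every entry of $\mu$, and every eigenvalue of $X$ and $Y$, that lies in $(t_k,t_{k+1}]$. This preserves (M1) and nesting, and it changes $\mu$ and $\sigma$ within a factor 10. We work with the rounded data. Define

$$E_k=\mathcal E_X(t_k),\quad F_k=\mathcal E_Y(t_k),\quad D_k=E_k\cap F_k^\perp,\quad R_k=\mathcal E_\Delta(t_k),$$

where $\Delta=\operatorname{diag}(\mu)$. Condition (M1) says that $\dim D_k\le\dim R_k\le\dim E_k$. Let $\mathcal X_k,\mathcal Y_k,\mathcal R_k$ be the eigenspaces of $X,Y,\Delta$ for $\tau_k$, and put

$$\Omega_k=E_k\cap F_{k+1}^\perp=D_{k+1}\oplus\mathcal X_k=D_k\oplus\mathcal Y_k.$$

*Step 1: mapping $D_k$ into $R_k$.* We construct a linear map $\Phi$ on $\mathbb R^n$ such that, for all $k$,

$$\Phi E_k\subseteq R_k,\qquad\Phi\text{ is isometric on }D_k,\qquad\|\Phi|_{\Omega_k}\|\le\sqrt2.\tag{3.3}$$

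We use downward induction, starting where $E_k=\{0\}$. Suppose $\Phi$ is defined on $E_{k+1}$. Since $E_k=E_{k+1}+\Omega_k$ and $E_{k+1}\cap\Omega_k=D_{k+1}$, it suffices to extend $\Phi$ from $D_{k+1}$ to $\Omega_k$.

Choose orthonormal bases of principal vectors $(p_i)$ of $D_{k+1}$ and $(q_i)$ of $D_k$. Thus $p_i^Tq_j=0$ for $i\ne j$, and $p_i^Tq_i\ge0$. Set $\Phi q_i=\Phi p_i$ whenever both vectors exist. Send any remaining $q_i$ to orthonormal vectors of $R_k$ that are orthogonal to all the $\Phi p_j$. This is possible because $\dim D_k\le\dim R_k$. Finally, set $\Phi=0$ on the orthogonal complement of $D_k+D_{k+1}$ in $\Omega_k$.

The spaces $\operatorname{span}(p_i,q_i)$, with missing vectors omitted, are mutually orthogonal, and so are their images. Moreover $(a+b)^2\le2\|ap_i+bq_i\|^2$ for real $a,b$. This proves (3.3).

*Step 2: prescribing the eigenvalues of $A$.* Let $\Psi=\Delta^{-1/2}\Phi X^{1/2}$. Its block from $\mathcal X_k$ to $\mathcal R_l$ vanishes for $l<k$ and has norm at most $\sqrt2\,10^{k-l}$ otherwise. Hence $\Psi=\Psi_0+\Psi_1$, where $\Psi_0$ consists of the blocks with $l=k$, and

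$$\|\Psi_0\|\le\sqrt2,\qquad\|\Psi_1\|\le\sqrt2/9.$$

Choose bases of singular vectors of $\Psi_0$ in each $\mathcal X_k$ and $\mathcal R_k$. Match the first $\min(\dim\mathcal X_k,\dim\mathcal R_k)$ right singular vectors with the corresponding left ones. Then match the remaining basis vectors on the two sides in decreasing order of their eigenvalues for $X$ and $\Delta$.

Removing equal entries from $\mu$ and $x$ preserves $N_\mu\le N_x$. Every basis vector of $\mathcal X_k$ is therefore matched with one in some $\mathcal R_l$ with $l\le k$. The matching defines an orthogonal matrix $O$ with

$$O^T\Psi_0\succeq0,\qquad\|\Delta^{1/2}OX^{-1/2}\|\le1.$$

Put $\Theta=\Phi+\frac12\Delta^{1/2}OX^{-1/2}$ and

$$A=X^{1/2}\Theta^T\Theta X^{1/2},\qquad C=X^{1/2}YX^{1/2}.$$

Any $B\in\mathbb R^{n\times m}$ with $BB^T=C$ has singular values $\sigma$. Also $A=(\Psi+O/2)^T\Delta(\Psi+O/2)$, and the singular values of $\Psi+O/2$ lie in

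$$\Big[\tfrac12-\tfrac{\sqrt2}9,\ \tfrac12+\tfrac{10\sqrt2}9\Big]\subset\Big[\tfrac13,3\Big].$$

So $A\succ0$, and its eigenvalues are within a factor 9 of $\mu$.

*Step 3: locating the eigenvalues of $K$.* Fix $k$, let $t=t_k$, and define

$$\alpha(u)=t\,u^TX^{-1}u,\qquad\beta(u)=\|\Theta u\|^2,\qquad\gamma(u)=u^TYu/t.$$

Let $x',y'$ be the eigenvalue lists of the resulting matrix $K$. By (3.2) and a congruence, $N_{x'}(t)$ and $N_{y'}(t)$ are the positive indices of the forms $\beta+\gamma-\alpha$ and $\gamma-\alpha-\beta$.

We have $\alpha(u)\le\|u\|^2/10$ on $E_k$ and $\alpha(u)\ge10\|u\|^2$ on $E_k^\perp$. The same bounds hold for $\gamma$ on $F_k^\perp$ and $F_k$, respectively. By (3.3), $\beta(u)\ge\|u\|^2/4$ on $D_k$, and $\Theta$ has norm less than 2 on each $\mathcal X_l$ and each $\mathcal Y_l$.

For $u=\sum_{l<k}u_l$ with $u_l\in\mathcal X_l$, the Cauchy–Schwarz inequality gives

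$$\beta(u)\le4\Big(\sum_{l<k}\|u_l\|\Big)^2\le4\Big(\sum_{l<k}\frac{\tau_l}t\Big)\alpha(u)\le\frac12\alpha(u).$$

In the same way $\beta\le\gamma/2$ on $F_k$. Consequently

$$\beta+\gamma\le0.51\,\alpha\ \text{ on }E_k^\perp,\qquad\alpha+\beta\le0.51\,\gamma\ \text{ on }F_k.\tag{3.4}$$

Now write $u\in E_k$ as $v+w$, with $v\in F_k$ and $w\in D_k$. Then $\gamma(v)\le\gamma(u)$, so

$$\|v\|^2\le\gamma(u)/10,\qquad\|w\|^2\le4\beta(w)\le8\beta(u)+8\beta(v)\le8\beta(u)+4\gamma(u).$$

This estimate, and the symmetric one on $F_k^\perp=E_k^\perp\oplus D_k$, give

$$\alpha\le0.8\,\beta+0.41\,\gamma\ \text{ on }E_k,\qquad\gamma\le0.8\,\beta+0.41\,\alpha\ \text{ on }F_k^\perp.\tag{3.5}$$

By (3.4) and (3.5), the form $\beta+\gamma-\alpha$ is positive definite on $E_k$ and negative definite on $E_k^\perp$. Likewise, $\gamma-\alpha-\beta$ is positive definite on $F_k$ and negative definite on $F_k^\perp$. Thus $N_{x'}(t_k)=\dim E_k$ and $N_{y'}(t_k)=\dim F_k$ for every $k$.

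Each $x_i'$ and $y_j'$ therefore lies in the same interval $(t_k,t_{k+1}]$ as the corresponding unrounded value. Relative to the unrounded data, the four factors are at most 90, 10, 100, and 100. ∎

### 3.4. Invariance under powers

For products of positive definite matrices without a nesting condition, the next invariance property is a known consequence of the solution of the multiplicative Horn problem; see [8]. We borrow from Kapovich, Leeb, and Millson [8] the idea of composing three maps attached to flags and seeking a fixed point. We carry it out with Anderson's shorted operators [2], which lets us keep track of the nesting and work over the reals.

**Theorem 3.5.** *If $p$ is model data, then so is $p^r$ for every $r>0$.*

*Proof.* The inequalities (3.1) are invariant under powers, so only (M2) needs attention. We may assume that $Y\succ0$. Otherwise, replace the zero eigenvalues of $Y$ by a small $\delta>0$, which preserves nesting. Apply the definite case, and take a convergent subsequence of the resulting pairs as $\delta\to0$.

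*Step 1: maps attached to flags.* For $P\succeq0$ and a subspace $V$, let $P_{[V]}$ be the largest matrix $M$ with $0\preceq M\preceq P$ and $\operatorname{Im}M\subseteq V$. If $P=GG^T$ with $G$ of full column rank, then $P_{[V]}=G\Pi G^T$, where $\Pi$ is the orthogonal projector onto the preimage $G^{-1}V$.

By a *flag* we mean a family $V(t)=\mathcal E_M(t)$, $t>0$, for some $M\succ0$. Define

$$T_{V,r}(P)=\int_0^\infty P_{[V(t)]}\,d(t^r)=GM_G^rG^T,\tag{3.6}$$

where $M_G\succ0$ is determined by $\mathcal E_{M_G}(t)=G^{-1}V(t)$. This map has three properties.

1. It is monotone, and it is continuous on positive definite matrices.
2. It preserves $W=\operatorname{Im}P$ and multiplies the product of the nonzero eigenvalues by $\omega_V(W)^r$. Here $\omega_V(W)=\det M_G$ depends only on the dimensions of the spaces $W\cap V(t)$.
3. If $P_j\to P$, every limit point of $T_{V,r}(P_j)$ is at most $T_{V,r}(P)$.

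For the third property, observe that the integral is a finite sum. A limit point of $(P_j)_{[V]}$ has range in $V$ and is at most $P$, so it is at most $P_{[V]}$.

Put $Z=(Y^{1/2}XY^{1/2})^{-1}$, and take the flags

$$V_1(t)=\mathcal E_X(t),\qquad V_2(t)=X^{1/2}\mathcal E_Y(t),\qquad V_3(t)=X^{1/2}Y^{1/2}\mathcal E_Z(t).$$

Nesting gives $V_2(t)\subseteq V_1(t)$. The composition $T_r=T_{V_3,r}\circ T_{V_2,r}\circ T_{V_1,r}$ inherits the three properties, with $\omega=\omega_{V_1}\omega_{V_2}\omega_{V_3}$.

Applying (3.6) successively with $G=I$, $X^{1/2}$, and $X^{1/2}Y^{1/2}$ gives $T_1(I)=I$. If $P$ is the orthogonal projector onto $W$, monotonicity gives $T_1(P)\preceq I$. Therefore

$$\omega(W)\le1\quad\text{for all }W\ne\{0\},\qquad\omega(\mathbb R^n)=1.\tag{3.7}$$

These conditions do not involve $r$.

*Step 2: approximate fixed points.* For $\varepsilon>0$, let $\eta=\varepsilon/(\operatorname{tr}T_r(I)+n\varepsilon)$. The map that normalizes $T_r(P)+\varepsilon I$ to trace one sends the compact convex set $\{P\succeq\eta I:\operatorname{tr}P=1\}$ continuously into itself. Brouwer's theorem gives

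$$T_r(P_\varepsilon)+\varepsilon I=\lambda_\varepsilon P_\varepsilon,\qquad P_\varepsilon\succ0,\qquad\operatorname{tr}P_\varepsilon=1.$$

Determinants show that $\lambda_\varepsilon\ge1$, and traces show that $\lambda_\varepsilon$ stays bounded as $\varepsilon\to0$. Pass to a sequence along which $P_\varepsilon\to P\ne0$ and $\lambda_\varepsilon\to\lambda$. Property 3 gives $\lambda P\preceq T_r(P)$. Property 2 and (3.7) then give $\lambda^{\operatorname{rank}P}\le1$. Hence $\lambda=1$.

*Step 3: the new pair.* Write $P_\varepsilon=GG^T$ and apply (3.6) three times. We obtain

$$T_r(P_\varepsilon)=GX_\varepsilon^{1/2}Y_\varepsilon^{1/2}Z_\varepsilon Y_\varepsilon^{1/2}X_\varepsilon^{1/2}G^T,$$

where $X_\varepsilon,Y_\varepsilon,Z_\varepsilon$ have eigenvalues $x^r,y^r,\sigma^{-2r}$. The first two matrices are nested, since

$$\mathcal E_{Y_\varepsilon}(t^r)=X_\varepsilon^{-1/2}G^{-1}V_2(t)\subseteq X_\varepsilon^{-1/2}G^{-1}V_1(t)=\mathcal E_{X_\varepsilon}(t^r).$$

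From $T_r(P_\varepsilon)\preceq\lambda_\varepsilon P_\varepsilon$ we get

$$Z_\varepsilon\preceq\lambda_\varepsilon\big(Y_\varepsilon^{1/2}X_\varepsilon Y_\varepsilon^{1/2}\big)^{-1}.$$

Take a convergent subsequence of the three matrices. In the limit both sides have the same determinant, so they are equal. The limiting pair satisfies (M2) for $p^r$. ∎

### 3.5. Collecting the results

Theorems 3.3 and 3.4 place the attainable data at a bounded distance from the model data. Theorem 3.5 shows that the model data can be recognized after raising them to arbitrarily large powers. In that limit, errors depending on $n$ disappear, and Speyer's correspondence [19] applies. Appendix B proves the version we need.

**Lemma 3.6.** *Positive data $p$ are the data of a hive if and only if $p=\lim_jp_j^{1/r_j}$ for some attainable data $p_j$ and some exponents $r_j\to\infty$.*

**Theorem 3.7.** *The model data are exactly the data of hives.*

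*Proof.* Let $p$ be model data. By Theorems 3.5 and 3.4, there are attainable data $p_j$ within a factor 100 of $p^j$. Then $p_j^{1/j}\to p$, and Lemma 3.6 applies.

Conversely, let $p=\lim p_j^{1/r_j}$ as in Lemma 3.6. Theorem 3.3 gives model data $q_j$ within a factor 200 of $p_j$. By Theorem 3.5, each $q_j^{1/r_j}$ is model data. These converge to $p$, and the set of model data is closed. ∎

A related connection between hives and flags in special position appears, in representation-theoretic form, in [12].

## 4. Synthesis and perspectives

Combining Theorems 3.3, 3.4, and 3.7 gives the main result.

**Theorem 4.1.** *Let $1\le m\le n$, and consider the real matrices (1.1) with $A$ symmetric positive definite and $B$ of full column rank.*

1. *The data $(\mu,\sigma,x,y)$ of every such matrix are within a factor 200 of the data of a hive.*
2. *The data of every hive are within a factor 100 of the data of such a matrix.*

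The spectra of the blocks can also be prescribed exactly, at the price of a larger constant. This answers the question of section 1 up to that constant.

**Corollary 4.2.** *Fix $\mu$ and $\sigma$. Consider the spectra $(x,y)$ of the matrices (1.1) with these block spectra, and the lists $(x,y)$ of the hives with these boundary data. Every element of either set is within a factor $200^4$ of an element of the other.*

*Proof.* Given a hive, apply part 2 of Theorem 4.1, and then restore $\mu$ and $\sigma$ using Lemma 3.1.

Given a matrix, let $q$ be the hive data supplied by part 1. For each integer $j\ge1$, realize $q^j$ within a factor 100 and then change the block spectra to $\mu^j$ and $\sigma^j$. By Lemma 3.1, the resulting attainable data $p_j$ are within a factor $100(100\cdot200^j)^3$ of $q^j$. By Lemma 3.6, any limit point of $p_j^{1/j}$ is the data of a hive. It has boundary data $\mu,\sigma$ and is within a factor $200^3$ of $q$. ∎

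The description by hives is finite. For given data, (2.4) requires that

$$\log H(d,k)-(d+k)\log t\le\log H\big(N_x(t),N_y(t)\big)-\big(N_x(t)+N_y(t)\big)\log t$$

for all $(d,k)$ and $t$. It suffices to impose this at the finite positive endpoints of the intervals on which $N_x$ and $N_y$ are constant. Deciding whether given data come exactly from a hive is thus a linear feasibility problem in $O(nm)$ unknowns.

Once the ordering of the $x_i$ and $y_j$ is fixed, including ties, these constraints are also linear in the logarithms of the data. The hive data therefore form a finite union of polyhedral cones in logarithmic coordinates. The attainable set lies at Hausdorff distance at most $\log200$ from this union, in the maximum norm and in every dimension.

Another consequence is a scaling law that does not mention hives. If $p$ is attainable and $r>0$, then $p^r$ is within a factor $100\cdot200^r$ of attainable data.

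These results concern orders of magnitude and do not describe the attainable set exactly. Some factor is unavoidable: for $n=m=1$ and $\mu=\sigma=1$, the hive gives $x=1$, while the true value is $(1+\sqrt5)/2$. We have not optimized the constants. We also leave open whether one hive can describe, within an absolute factor, all rescalings $(aA,bB)$ together with the Schur complement $B^TA^{-1}B$.

## Appendix A. Proof of Lemma 3.2

Write $K=O\operatorname{diag}(X,-Y_0)O^T$, with $O$ orthogonal, $X=\operatorname{diag}(x)$, and $Y_0=\operatorname{diag}(y)$. Partition the last $m$ columns of $O^T$ into blocks $O_1\in\mathbb R^{n\times m}$ and $O_2\in\mathbb R^{m\times m}$. The zero block of $K$ gives $O_1^TXO_1=O_2^TY_0O_2$. A null vector of $O_2$ would also be one of $O_1$, so $O_2$ is nonsingular. The matrix $G=O_1O_2^{-1}$ satisfies $G^TXG=Y_0$.

In this eigenbasis, the two coordinate subspaces of (1.1) have the orthonormal bases

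$$\begin{bmatrix}I\\-G^T\end{bmatrix}(I+GG^T)^{-1/2},\qquad\begin{bmatrix}G\\I\end{bmatrix}(I+G^TG)^{-1/2}.$$

Since $XG+GY_0=(I+GG^T)XG$, we have, up to orthogonal changes of basis,

$$A=(I+GG^T)^{-1/2}(X-GY_0G^T)(I+GG^T)^{-1/2},$$

$$B=(I+GG^T)^{1/2}\,XG\,(I+G^TG)^{-1/2}.$$

Put $Y=X^{1/2}GG^TX^{1/2}$. Its nonzero eigenvalues are those of $G^TXG=Y_0$, and $X-GY_0G^T=\hat A$. Thus $A\succ0$ implies $Y^2\preceq X^2$. Operator monotonicity of the square root gives $Y\preceq X$, that is, $\|G\|\le1$.

The remaining claims follow from $I\preceq I+GG^T\preceq2I$, from $\hat A\preceq X$, and from $(XG)(XG)^T=X^{1/2}YX^{1/2}$. ∎

## Appendix B. Proof of Lemma 3.6

Steps 2 and 3 establish Speyer's correspondence [19] on the index set $\mathbb T$. Step 1 connects it to the eigenvalues of $K$. We use two published results.

- **Alexandrov's inequality** [1]. Fix $n-2$ positive semidefinite arguments of the mixed discriminant, and let $q$ be the bilinear form in the other two. Then $q$ is nonnegative on pairs of positive semidefinite matrices, and $q(M,N)^2\ge q(M,M)q(N,N)$ for $M\succeq0$ and symmetric $N$.
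- **The Helton–Vinnikov theorem** [7, 13]. Let $F(s,a,b)$ be a real form of degree $n$ with $F(1,0,0)=1$. If it has only real zeros in $s$ for all real $a,b$, then $F=\det(sI+aA+bC)$ for some real symmetric $A,C$ of order $n$.

*Step 1: convergence of the data.* Consider matrices (1.1) with data $p_j$ and coefficients $f_j$, and suppose that $f_j^{1/r_j}$ converges to a hive $H$, with $r_j\to\infty$. We claim that $p_j^{1/r_j}$ converges to the data of $H$.

The coefficients $f(d,0)$ and $f(k,k)$ are elementary symmetric functions of $\mu$ and $\sigma^2$. Each is within a factor $2^n$ of its largest term, which proves the claim for $\mu$ and $\sigma$.

Next, suppose that one term $f(d,k)T^{-(d+k)}$ exceeds the sum of all the others. By Rouché's theorem, the polynomials

$$\det\big(I+z(A/T+C/T^2)\big),\qquad\det\big(I+A/T+zC/T^2\big)$$

have $d$ and $k$ zeros, respectively, in $|z|<1$. By (3.2), these numbers are $N_x(T)$ and $N_y(T)$. If the maximizer in (2.4) is unique at $t$, this argument applies to $f_j$ at $T=t^{r_j}$ for all large $j$. The claim follows for $x$ and $y$.

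*Step 2: limits are hive data.* Let $p_j^{1/r_j}\to p$. The weights $v(\mathcal I,\mathcal J)$ in (2.2) sum to $\binom mk\binom{n-k}{d-k}$, as one sees by setting all $\mu_i$ and $\sigma_j$ equal to 1. After passing to a subsequence, $f_j^{1/r_j}$ therefore converges to a positive function $H$.

Alexandrov's inequality says that the quadratic form $N\mapsto q(M,N)^2-q(M,M)q(N,N)$ is nonnegative. The Cauchy–Schwarz inequality for this form gives

$$q(M,M)\,q(N,N')\le2\,q(M,N)\,q(M,N')\qquad(M,N,N'\succeq0).$$

Up to multinomial factors, the $f(d,k)$ are mixed discriminants of $I$, $A$, and $C$. Take $M=I$, $A$, or $C$, with $N,N'$ the other two matrices. This gives (2.3a), (2.3b), or (2.3c) for $f_j$, up to a constant independent of $j$. Hence $H$ is a hive, and its data are $p$ by Step 1.

*Step 3: hive data are limits.* Given a hive $H$, put

$$f_r(d,k)=H(d,k)^re^{-10(d^2-dk+k^2)}.$$

The logarithms of these numbers satisfy the additive forms of (2.3) and (2.5) with a margin of at least 10. Let $F$ be the right-hand side of (2.1) with these coefficients. We show that it has only real zeros in $s$. By homogeneity and continuity, we may take $a=1$ and $b\ne0$.

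Write $F_d=\sum_kf_r(d,k)b^k$, and put

$$g(d,k)=\log\big(f_r(d,k)|b|^k\big),\qquad e(d,k)=g(d,k)-g(d,k-1).$$

From (2.3b) and (2.3c), wherever the terms are defined,

$$e(d+1,k+1)+10\le e(d,k)\le e(d+1,k)-10.\tag{B.1}$$

In particular, $e(d,k)$ decreases by at least 20 when $k$ increases by one. The maximum $g_d=\max_kg(d,k)$ is attained at $\kappa_d=\#\{k:e(d,k)>0\}$, and $|F_d|\le3\exp(g_d)$.

By (B.1), $\kappa_{d+1}-\kappa_{d-1}\in\{0,1,2\}$. Using (2.3a) when this difference is 1, and (2.5) otherwise, we get $g_{d-1}+g_{d+1}\le2g_d-10$. There are consequently numbers $0<z_0<\dots<z_n$ such that

$$\exp(g_l)\,z_d^l\le\exp\big(g_d-5|l-d|\big)\,z_d^d\quad\text{for all }l,d.\tag{B.2}$$

Call $d$ *regular* if $b>0$, or if $|e(d,k)|\ge5$ for every $k$. The index 0 is regular. For regular $d$, we have $|F_d|\ge\exp(g_d)/2$, and $F_d$ has the sign of $b^{\kappa_d}$. By (B.2), the polynomial $\pi(z)=\sum_lF_lz^l$ then has the sign of $(\pm1)^dF_d$ at $\pm z_d$.

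If $d$ is not regular, then $b<0$ and $|e(d,k)|<5$ for some $k$. By (B.1), $d-1$ is regular with $\kappa_{d-1}=k-1$. If $d<n$, then $d+1$ is also regular, with $\kappa_{d+1}=k$. In that case $F_{d-1}$ and $F_{d+1}$ have opposite signs.

Now let $d<d'$ be successive regular indices. Then $d'-d\le2$, and the signs above give at least $d'-d$ real zeros of $\pi$ with $z_d<|z|<z_{d'}$. The last regular index is at least $n-1$. The real polynomial $F(s,1,b)=s^n\pi(1/s)$ thus has at least $n-1$ real zeros, so all its zeros are real.

The Helton–Vinnikov theorem now gives $F=\det(sI+aA+bC)$. The coefficients of $F(s,1,0)$ and $F(s,0,1)$ show that $A\succ0$, and that $C\succeq0$ has rank $m$. Hence $f_r$ comes from a matrix (1.1). Since $f_r^{1/r}\to H$, Step 1 completes the proof. ∎
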